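\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Val}{\mathcal{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LEAP}{\textnormal{\textsc{Leap}}}
\newcommand{\Repair}{\textnormal{\textsc{Repair}}}

\title{The Distribution-Free Complexity of\\ Learning Oracles for Smooth Integer Programs}
\author{Claude}
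\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Xue, Li, and Zhou showed that a prediction oracle for smooth integer programs can be selected from polynomially many instances, and asked whether it can be learned efficiently.
We answer this question for distribution-free learning from solved instances, where an oracle applies a concept from a polynomially evaluable class $\C$ to arbitrary features of each variable.
Their end-to-end bound is efficiently attainable up to a constant factor if and only if $\C$ is agnostically learnable up to a constant factor.

The same requirement arises for a far weaker goal: beating $7/8$ on regular satisfiable weighted MAX-3-SAT whenever $\C$ contains an oracle with error rate $\delta$.
This is possible for $\delta=0$ exactly when $\C$ is PAC learnable, for some $\delta>0$ exactly when $\C$ is learnable up to a constant factor, and for all $\delta<1/2$ exactly when $\C$ is agnostically learnable to every fixed accuracy.
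The equivalences are unconditional for nonuniform algorithms, and hold for uniform algorithms if one-way functions exist.
The last one uses a new algorithm that beats $7/8$ on satisfiable formulas from any prediction better than chance, even with adversarial errors.

We also show that competing with the best induced algorithm, as empirical risk minimization does, is intractable for every class of polynomially large VC dimension unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
Finally, for realizable MAX-3-SAT and a class of VC dimension $V$ with an efficient consistency algorithm, the optimal loss with $m$ solved instances and circuit size $T$ is $\Theta(\min\{1,V/((m+1)\log T)\})$.
This holds from polynomial $T$ up to $2^{c\min\{V,n\}}$ on $n$ variables, and the lower bound assumes nonuniform Gap-ETH.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many combinatorial optimization problems are hard to approximate in the worst case.
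For MAX-3-SAT, a random assignment satisfies $7/8$ of the clauses, and any constant improvement is NP-hard even on satisfiable formulas~\citep{Hastad01}.
Learning-augmented algorithms try to pass such barriers with predictions learned from earlier instances.
The learning must itself be efficient, or the difficulty has only been moved into training.

\citet{He26} study this approach for \emph{smooth integer programs}~\citep{AKK99},
\[
  \max\ p(\x)\qquad\text{s.t.}\quad \x\in\{0,1\}^n,
\]
where $p$ has fixed degree $d$ and suitably bounded coefficients.
Their algorithm \LEAP{} repairs a predicted assignment and loses at most twice its \emph{error footprint}.
Let $\Val(f)$ be the expected value of \LEAP{} with oracle $f$, let $\Val^*$ be the expected optimum, and let $\Lambda$ be twice the least expected footprint in a given class of oracles.
They prove that empirical risk minimization (ERM) on enough instances returns an oracle $\hat f$ with
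\begin{align}
  \Val(\hat f)&\ge\max_f\Val(f)-\alpha,\label{eq:erm}\\
  \text{and hence}\qquad \Val(\hat f)&\ge\Val^*-\Lambda-\alpha.\label{eq:e2e}
\end{align}
These guarantees are statistical.
The authors name efficient selection and training for expressive classes as their main open problem.

Hardness of ERM would not settle that problem.
A learner need not return a member of the class, and need not run \LEAP{}.
It also has a resource that is absent in classification.
At test time it sees the objective, so it can check candidates, solve relaxations, and use the results to complete a partly learned model.
We therefore ask two questions about arbitrary learners.
\begin{enumerate}[label=Q\arabic*.]
  \item \textit{For which classes can an efficient learner attain \eqref{eq:erm} or \eqref{eq:e2e}, or merely beat the worst-case approximation threshold?}
  \item \textit{How much training data can be replaced by computation on the test instance?}
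\end{enumerate}

\subsection{Framework and Main Results}

An instance consists of an objective $p$ and a feature string $z_j$ for each variable.
A concept $f\in\C$ predicts the assignment $(f(z_1),\dots,f(z_n))$.
Every oracle class has this form if $z_j$ is taken to be the whole instance together with the index $j$.
The learner receives instances with optimal assignments from an unknown distribution and must solve a fresh instance.
As in PAC learning, it must succeed on every distribution, so the features are unrestricted.
Formulas may be weighted.

For Q1, call $\C$ \emph{$\delta$-exploitable} if an efficient learner beats $7/8$ by a constant on regular satisfiable MAX-3-SAT whenever some concept errs on at most a $\delta$ fraction of the variables in expectation.
Three ranges of $\delta$ correspond to three classical models of efficient learning.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
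For every polynomially evaluable class $\C$:
\begin{enumerate}[label=(\roman*),nosep]
  \item $\C$ is $0$-exploitable if and only if it is PAC learnable.
  \item $\C$ is $\delta$-exploitable for some $\delta>0$ if and only if it is learnable with error $O(\opt)+\epsilon$. This is also equivalent to attaining \eqref{eq:e2e} efficiently, with $O(\Lambda)$ in place of $\Lambda$, for every fixed degree.
  \item $\C$ is $\delta$-exploitable for all $\delta<1/2$ if and only if it is learnable with error $\opt+\epsilon$ for every fixed $\epsilon>0$.
\end{enumerate}
This holds unconditionally for nonuniform algorithms, and for uniform algorithms if one-way functions exist.
\end{theorem}

Thus access to the objective does not enlarge the family of usable classes.
Moreover, a learner that barely beats $7/8$ with a perfect oracle in its class can be turned into one that is nearly optimal, under the same promise, on all smooth integer programs.

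For example, linear threshold oracles are $0$-exploitable, by linear programming.
Under the random XOR assumption of \citet{Daniely16}, they are not learnable up to any constant factor.
Given that assumption and one-way functions, no polynomial-time algorithm attains \eqref{eq:e2e} even for this class.

Part (iii) concerns predictions that are wrong on almost half of the variables, where the footprint bound does not beat $7/8$.
It requires a new algorithm.

\begin{theorem}[Informal version of Theorem~\ref{thm:weak}]
Given a regular 3-CNF formula and a prediction that agrees with a satisfying assignment on a $(1+\rho)/2$ fraction of the variables, where $\rho>0$, one can find in polynomial time an assignment of expected value
$7/8+\Omega(\rho^2/\log^{3/2}(2/\rho))$.
The errors may be placed arbitrarily.
\end{theorem}

The stronger guarantee \eqref{eq:erm} is out of reach for every expressive class, including classes that are easy to learn.

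\begin{theorem}[Informal version of Theorem~\ref{thm:erm}]
Suppose that the VC dimension of $\C$ is polynomially large in the feature length.
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient learner attains \eqref{eq:erm} on MAX-4-SAT for any constant $\alpha<1/16$, even from solved instances.
\end{theorem}

For Q2, access to the objective does help, and we determine by how much.

\begin{theorem}[Informal version of Theorem~\ref{thm:curve}]
Let $\C$ have VC dimension $V$ and an efficient consistency algorithm, and assume nonuniform Gap-ETH.
For $T$ between a fixed polynomial in the input length and $2^{c\min\{V,n\}}$, the optimal loss on realizable MAX-3-SAT with $m$ solved instances and circuit size $T$ is
\[
  \Theta\Bigl(\min\Bigl\{1,\frac{V}{(m+1)\log T}\Bigr\}\Bigr).
\]
Additional unsolved instances do not improve this order.
\end{theorem}

\subsection{Our Contributions}
\begin{enumerate}
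  \item \emph{A characterization of efficiently learnable oracles.}
  We extract a classifier from any learner that beats the worst-case threshold, by encoding solutions of hard instances in their features.
  In the other direction, we show that the footprint is controlled by an ordinary weighted classification loss.
  \item \emph{An algorithm for weak predictions.}
  We beat $7/8$ on satisfiable formulas with no independence or density assumption.
  \item \emph{Limits for every class.}
  The VC dimension alone rules out \eqref{eq:erm}, and it fixes the exchange rate between data and computation, under the assumptions stated above.
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:approach} defines the model and turns predictions into solutions.
Section~\ref{sec:learn} proves the characterization.
Section~\ref{sec:apps} applies the same tools to \eqref{eq:erm} and to Q2, and Section~\ref{sec:end} concludes.

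\section{Related Work}\label{sec:related}

\paragraph{Smooth Integer Programs and Predictions.}
\citet{AKK99} solve dense smooth programs by guessing the optimum on a sample of variables, and \citet{Bampis24} replace the guesses by predictions.
Our upper bound for Q2 combines this exhaustive sampling with a PAC learner.
We use the decomposition and footprint of \citet{He26}, and our repair step is a penalized form of their relaxation.

\citet{Cohen24} and \citet{GMM25} exploit weak advice with pairwise independent or independent errors.
The latter treat nearly satisfiable Max-3-Lin of high degree by substituting advice into constraints.
\citet{Attias25} improve MAX-SAT ratios when a random part of the optimum is revealed.
Theorem~\ref{thm:weak} allows adversarial errors.
It uses a relaxation in the style of \citet{KZ97}, small-step rounding as in \citet{CW04} and \citet{Hast05}, and the link between 3-SAT and parity used by \citet{Feige02}.

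\paragraph{Learning Algorithmic Decisions from Data.}
\citet{GR17} introduced the PAC framework for algorithm selection.
\citet{Sharma26} proves computational hardness for particular configuration problems in integer programming, clustering, and learning.
\citet{Yehuda20} study the limits of efficiently generated training sets for NP-hard problems.
Our results concern every concept class and allow any output algorithm.
A gain logarithmic in the number of attempts appears in statistical bounds for language models~\citep{Chen25,Joshi25}.
Theorem~\ref{thm:curve} is a computational counterpart, with a lower bound against learners that may inspect the objective freely.

\paragraph{Reductions in Learning Theory.}
Short lists of hard instances go back to \citet{LY94}.
Encoding bits by examples of a hard concept is an idea from learning-based cryptography~\citep{BFKL93}.
\citet{Vadhan17} and \citet{KL18} turn refutation algorithms into learners by a hybrid argument and boosting, and we follow this pattern for optimization.
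Our boosting lemma is a version of that of \citet{Feldman10}.

\section{Approach}\label{sec:approach}

We first fix the model.
We then give two ways to use a learned classifier, one for accurate predictions and one for weak predictions.

\subsection{Preliminaries}

\paragraph{Objectives.}
An objective is a multilinear polynomial $p(\x)=\sum_Ma_M\prod_{j\in M}x_j$ of degree at most a fixed $d\ge2$, with rational coefficients and a description of $b\ge n$ bits.
We scale it to take values in $[0,1]$ on $\{0,1\}^n$.
Then $|a_M|\le2^d$, so $p$ is smooth.
Rounding one coordinate at a time turns any point of $[0,1]^n$ into a Boolean point without decreasing $p$.

A \emph{formula} is a list of clauses with nonnegative rational weights summing to one, and its objective is the satisfied weight.
Each clause has exactly three literals on distinct variables, or four in MAX-4-SAT.
A 3-CNF formula is \emph{regular} if the clauses containing each variable have total weight $3/n$.

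\paragraph{Classes.}
Let $\C=(\C_k)$, where $\C_k$ is a set of functions $\{0,1\}^k\to\{0,1\}$ of VC dimension $V=V(k)\ge1$.
Throughout, $\C$ is \emph{polynomially evaluable}: concepts have descriptions of $\poly(k)$ bits that can be recognized and evaluated in polynomial time.

For a distribution $\mu$ on labeled examples, let $\err_\mu(h)$ be the error of $h$ and let $\opt_\mu=\min_{f\in\C_k}\err_\mu(f)$.
Consider efficient algorithms that receive samples from $\mu$ and output any circuit $h$.
The class is
\begin{itemize}[nosep]
  \item \emph{PAC learnable} if one achieves $\E\err_\mu(h)\le\epsilon$ whenever $\opt_\mu=0$;
  \item \emph{constant-factor learnable} if one achieves $\E\err_\mu(h)\le K\opt_\mu+\epsilon$ for a constant $K$;
  \item \emph{agnostically learnable to every fixed accuracy} if, for each fixed $\epsilon>0$, one achieves $\E\err_\mu(h)\le\opt_\mu+\epsilon$.
\end{itemize}
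The time is $\poly(k,1/\epsilon)$ in the first two cases and a polynomial in $k$, which may depend on $\epsilon$, in the third.

\paragraph{End-to-end learners.}
An instance is $\pi=(p,z_1,\dots,z_n)$ with $z_j\in\{0,1\}^k$, and we write $f(\pi)=(f(z_j))_{j\le n}$.
A \emph{solved instance} is a pair $(\pi,\x^*)$ in which $\x^*$ maximizes $p$.
A distribution $\D$ on solved instances is \emph{$\delta$-accurate} if some $f\in\C_k$ has $\E\|f(\pi)-\x^*\|_1\le\delta n$, and \emph{realizable} if it is $0$-accurate.

An \emph{end-to-end learner} receives $m$ independent samples from $\D$ and one more independent instance without its solution.
It outputs an assignment for that instance.
Its \emph{value} is the expected objective value, and its \emph{loss} is $\Val^*=\E p(\x^*)$ minus its value.
Its \emph{size} is its size as a randomized Boolean circuit, counting inputs, training, and inference.
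It is \emph{efficient} if it runs in randomized time polynomial in $n,k,b$, and in $1/\alpha$ when an accuracy $\alpha$ is given.
A \emph{nonuniform} algorithm may also use polynomial advice that depends only on its size and accuracy parameters.
We treat sampling and semidefinite programming as exact, since their errors can be made exponentially small.

\begin{definition}
Let $0\le\delta<1/2$.
The class $\C$ is \emph{$\delta$-exploitable} if, for some constant $c>0$, an efficient end-to-end learner has value at least $7/8+c$ on every $\delta$-accurate distribution of regular satisfiable 3-CNF formulas.
\end{definition}

We use the theorem of \citet{Hastad01} in the following form.

\begin{lemma}\label{lem:hastad}
For every language in $\mathrm{NP}$ and every $c>0$, there is a polynomial-time map from strings to regular 3-CNF formulas, with $n$ and $b$ depending only on the input length, that sends members to satisfiable formulas and nonmembers to formulas of optimum less than $7/8+c$.
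A witness for membership can be converted into a satisfying assignment in polynomial time.
\end{lemma}

\begin{proof}
Apart from regularity and the common size, this is H\aa stad's theorem.
The last statement is the efficiency of the honest prover in his construction.
Repeat the formula many times, and then repeat some clauses once more, to reach a common number $M$ of equally weighted clauses.
This preserves satisfiability and changes the optimum arbitrarily little.

Now make one copy of each variable for each of its occurrences, so that $n=3M$.
Spread the weight of each clause uniformly over all choices of copies of its three variables.
Every copy has total weight $1/M=3/n$.
The value of an assignment is the original multilinear objective at the averages of the copies, so the optimum is unchanged.
\end{proof}

\subsection{The Footprint as a Classification Loss}

We recall the footprint of \citet{He26}.
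Fix an order of the variables, and repeatedly factor the first variable out of each monomial.
This gives a tree of components with $p_\emptyset=p$ and
\[
  p_I(\x)=c_I+\sum_jx_j\,p_{I,j}(\x),\qquad \deg p_I\le d-|I|.
\]
The linear surrogate at $\x$, the footprint weights, and the ordered loads are
\[
  q_\x(\y)=c_\emptyset+\sum_jy_jp_j(\x),\qquad
  F_j(\x)=\sum_{I\ne\emptyset}|p_{I,j}(\x)|,\qquad
  L_j=\sum_{M\ni j,\ j\ne\min M}|a_M|.
\]
Each monomial counted in $L_j$ contributes to exactly one term of $F_j$, and no other monomial contributes, so $F_j(\x)\le L_j$.
The footprint $\Phi_r(\x)$ is the sum of the $r$ largest weights $F_j(\x)$, and
\[
  \Lambda=2\min_{f\in\C_k}\E\,\Phi_{\|f(\pi)-\x^*\|_1}(f(\pi)).
\]

These weights depend on the prediction, so they cannot be given to a classification algorithm in advance.
The next lemma shows that they may be evaluated at the optimum instead.
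For Boolean $\x,\y$, put
\[
  W(\x,\y)=\sum_{j:\,x_j\ne y_j}F_j(\x)\ \le\ \Phi_{\|\x-\y\|_1}(\x).
\]
Let $\Repair(\x)$ be a Boolean maximizer of $\y\mapsto q_\x(\y)-W(\x,\y)$.
This function is separable, so it is maximized one coordinate at a time.

\begin{lemma}[Change of base point]\label{lem:base}
For Boolean $\x,\y$, we have $W(\y,\x)\le(d-1)W(\x,\y)$ and
$p(\Repair(\x))\ge p(\y)-2W(\x,\y)$.
\end{lemma}

\begin{proof}
Let $D_I=|p_I(\y)-p_I(\x)|$ and $\tau_I=\sum_{j:x_j\ne y_j}|p_{I,j}(\x)|$, so that $W(\x,\y)=\sum_{I\ne\emptyset}\tau_I$.
The identity
\[
  p_I(\y)-p_I(\x)=\sum_j(y_j-x_j)p_{I,j}(\x)+\sum_jy_j\bigl(p_{I,j}(\y)-p_{I,j}(\x)\bigr)
\]
gives $D_I\le\tau_I+\sum_jD_{I,j}$.
Hence $D_I$ is at most the sum of $\tau_J$ over the subtree rooted at $I$.
A node $J$ with $\tau_J>0$ has depth at most $d-1$, so it lies in at most $d-2$ subtrees rooted at depth two or more.
Therefore
\[
  W(\y,\x)-W(\x,\y)\le\sum_{|I|\ge2}D_I\le(d-2)W(\x,\y).
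\]
Similarly, $|p(\y)-q_\x(\y)|\le\sum_{|I|=1}D_I\le W(\x,\y)$ for every Boolean $\y$.
With $\y'=\Repair(\x)$,
\[
  p(\y')\ge q_\x(\y')-W(\x,\y')\ge q_\x(\y)-W(\x,\y)\ge p(\y)-2W(\x,\y).\qedhere
\]
\end{proof}

\begin{lemma}[From classifiers to oracles]\label{lem:suff}
If $\C$ is constant-factor learnable with factor $K$, then an efficient end-to-end learner has loss at most $K(d-1)^2\Lambda+\alpha$ on every distribution of degree-$d$ instances.
If $\C$ is PAC learnable, then one has loss at most $\alpha$ on every realizable distribution.
\end{lemma}

\begin{proof}
We have $\sum_jF_j(\x^*)\le\sum_jL_j\le B:=d(4n)^d$.
Fix $\xi\in(0,1)$.
From a solved instance, emit the example $(z_j,x_j^*)$ with probability $(F_j(\x^*)+\xi/n)/(B+1)$, and emit nothing with the remaining probability.
Let $\mu$ be the law of an emitted example.
An example is emitted with probability at least $\xi/(B+1)$, so polynomially many instances supply the required sample except with probability $\xi$.

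Put $Z=\xi+\E\sum_jF_j(\x^*)\le B+1$.
Every classifier $h$ satisfies
\[
  \E\,W(\x^*,h(\pi))\le Z\err_\mu(h)\le\E\,W(\x^*,h(\pi))+\xi.
\]
Learn $h$ with $\epsilon=\xi/(B+1)$ and output $\Repair(h(\pi))$.
By Lemma~\ref{lem:base}, up to an additive $O(Kd\xi)$ the loss is at most
\[
  2(d-1)K\min_f\E\,W(\x^*,f(\pi))
  \le2(d-1)^2K\min_f\E\,W(f(\pi),\x^*)\le K(d-1)^2\Lambda.
\]
Take $\xi$ to be a small multiple of $\alpha/(Kd)$.
If $\D$ is realizable, then $\opt_\mu=\Lambda=0$, and a PAC learner suffices.
\end{proof}

\subsection{Weak Predictions for MAX-3-SAT}

In this subsection variables and literals take values in $\{-1,1\}$, with $1$ meaning true.
Let $\E_C$ denote expectation over a clause drawn by weight, with its literals $\ell_1,\ell_2,\ell_3$ in uniformly random order.
Let $i_1$ index the variable of $\ell_1$.
The \emph{correlation} of $\widehat\x$ and $\x^*$ is $\E_C[\widehat x_{i_1}x^*_{i_1}]$.
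On a regular formula it equals one minus twice the fraction of errors.

\begin{theorem}[Weak predictions beat $7/8$]\label{thm:weak}
There are an absolute constant $c>0$ and a randomized polynomial-time algorithm that, given a 3-CNF formula and a prediction, always returns an assignment of value at least $7/8$.
If the prediction has correlation at least $\rho>0$ with a satisfying assignment, the expected value is at least
\[
  \frac78+\frac{c\,\rho^2}{\log^{3/2}(2/\rho)}.
\]
\end{theorem}

\begin{proof}
\emph{Relaxation.}
We search for a vector $\bar\x\in[-1,1]^n$, a positive semidefinite matrix $\Sigma$ with diagonal at most one, and, for each clause, a distribution on its seven satisfying assignments whose means and covariances agree with $\bar\x$ and $\Sigma$.
Subject to this we maximize $\E_C[\widehat x_{i_1}\bar x_{i_1}]$.
This is a semidefinite program, and every satisfying assignment is feasible with $\Sigma=0$.

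The rounding of the zero vector has value at least $7/8$, and we always keep it as a candidate.
If the program is infeasible or its optimum is not positive, we return this candidate.
Otherwise we may take $\rho$ to be the optimum, since the claimed bound increases with $\rho$.
Then $\E_C[\bar x_{i_1}^2]\ge\rho^2$.

\emph{A polynomial in two parameters.}
Within a clause, let $\beta_a$ be the mean of $\ell_a$, and let $c_{12}$ be the covariance of $\ell_1,\ell_2$, under its local distribution.
The multilinear objective satisfies
\[
  8p-7=\E_C\bigl[1-(1-\ell_1)(1-\ell_2)(1-\ell_3)\bigr]
      =\E_C[3\ell_1-3\ell_1\ell_2+\ell_1\ell_2\ell_3].
\]
Let $\mathbf g\sim N(0,\Sigma)$.
The expectation of this polynomial at $s\bar\x+t\mathbf g$ is
\[
  Q(s,t)=A_1s+A_2s^2+A_3t^2+A_4s^3+3A_5st^2,
\]
where
\begin{gather*}
  A_1=3\E_C\beta_1,\qquad A_2=-3\E_C\beta_1\beta_2,\qquad A_3=-3\E_Cc_{12},\\
  A_4=\E_C\beta_1\beta_2\beta_3,\qquad A_5=\E_C\beta_3c_{12}.
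\end{gather*}

\emph{Two inequalities.}
Let $\kappa_C\ge0$ be the local expectation of $1-\ell_1\ell_2\ell_3$, and put $\kappa=\E_C\kappa_C$.
The product $(1-\ell_1)(1-\ell_2)(1-\ell_3)$ vanishes on satisfying assignments, so
\[
  A_1+A_2+A_3=\kappa\ge0.
\]
Also $|\ell_1\ell_2-\ell_3|=1-\ell_1\ell_2\ell_3$, so $|\beta_1\beta_2+c_{12}-\beta_3|\le\kappa_C$.
Multiplying by $\beta_3$ and averaging gives
\[
  A_4+A_5\ge\E_C\beta_3^2-\kappa\ge\rho^2-\kappa.
\]

\emph{Five candidates.}
For $0<\tau\le1/6$, comparing the coefficients of $A_1,\dots,A_5$ verifies the identity
\begin{multline*}
  \tau^{-2}\bigl[Q(\tfrac\tau2,\tau)+Q(-\tfrac\tau2,0)\bigr]+12\tau\,Q(\tfrac12,0)
  +\tfrac23(1-6\tau)\bigl[Q(-\tfrac12,0)+8Q(\tfrac14,0)\bigr]\\
  =(A_1+A_2+A_3)+\tfrac{3\tau}2(A_4+A_5).
\end{multline*}
The right side is at least $\kappa+\frac{3\tau}2(\rho^2-\kappa)\ge\frac{3\tau}2\rho^2$.
The five weights on the left are nonnegative and sum to at most $2\tau^{-2}+6\le3\tau^{-2}$.
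So one of the five pairs $(s,t)$ has $Q(s,t)\ge\tau^3\rho^2/2$.

For each pair, clip $s\bar\x+t\mathbf g$ to $[-1,1]^n$ and round it.
Return the best candidate.
A coordinate is clipped only if $|g_i|\ge1/(2\tau)$, which has probability at most $2e^{-1/(8\tau^2)}$.
Each clause polynomial has bounded second moment, so by Cauchy--Schwarz clipping changes the expected objective by $O(e^{-1/(16\tau^2)})$.
Take $\tau=c_1/\sqrt{\log(2/\rho)}$ for a small absolute constant $c_1$.
The change is then at most $\tau^3\rho^2/32$, and the expected value is at least $7/8+\tau^3\rho^2/32$.
\end{proof}

\section{Efficient Learnability of Oracles}\label{sec:learn}

We now turn an end-to-end learner into a classifier.
We need hard instances whose solutions are known to the reduction.
If the learner solves them better when the features encode the solutions, then it can read the features.
If there are no such instances, then NP is easy at the relevant length, and the class is learnable for that reason.

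\subsection{Lists of Hard Instances}

Call $\x$ \emph{$\lambda$-good} for $p$ if $p(\x)\ge\lambda$.
We write $T^+$ for a fixed polynomial in $T$, large enough to cover a circuit of size $T$ together with the polynomial-time reformatting of its input and output used below.

\begin{lemma}[Hard lists]\label{lem:list}
Let $\Pi$ be a set of objectives with $b$-bit descriptions, let $T\ge b$, and let $\alpha\in(0,1)$.
For every $\lambda$, at least one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
  \item A circuit of size $\poly(T,1/\alpha)$ finds a $\lambda$-good assignment for every $p\in\Pi$.
  \item There is a list of $\poly(T,1/\alpha)$ members of $\Pi$ such that every circuit of size $T$ finds $\lambda$-good assignments for at most an $\alpha$ fraction of the list.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $U=\Pi$.
While some circuit of size $T$ succeeds on at least an $\alpha/2$ fraction of $U$, record it and delete those objectives.
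If $U$ becomes empty, then $O(b/\alpha)$ circuits were recorded, and taking the best of their outputs gives (a).
Otherwise every circuit succeeds on less than an $\alpha/2$ fraction of $U$.
There are $2^{O(T\log T)}$ circuits, so by Hoeffding's inequality and a union bound, some sample of $O(\alpha^{-2}T\log T)$ members of $U$ satisfies (b).
\end{proof}

The list is much longer than $T$.
A reduction can store it together with optimal solutions, while the learner cannot.

\subsection{Extracting a Classifier}

A \emph{$(\theta,\gamma)$-weak learner of output size $S$} receives an explicitly listed distribution $\mu$ on labeled examples and returns a circuit of size at most $S$.
If $\opt_\mu\le\theta$, the circuit has error at most $1/2-\gamma$ with probability at least $1/2$.
The time is polynomial in $S$, $1/\gamma$, and the input length.

\begin{lemma}[Extraction]\label{lem:extract}
Let $\Pi$ be a set of $b$-bit formulas on $n$ variables that is closed under negating variables, and let $\alpha\in(0,1)$.
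Let $\A$ be a learner of size $T$ with value at least $\lambda+2\alpha$ on every $\delta$-accurate distribution with objectives in $\Pi$.
Suppose that a sampler produces $p\in\Pi$ together with an optimal assignment, and that every circuit of size $T^+$, given only $p$, finds a $\lambda$-good assignment with probability at most $\alpha$.
Then calls to $\A$ and to the sampler yield a $((1-\alpha)\delta,\alpha/(8n))$-weak learner for $\C_k$ of output size $\poly(T)$.
\end{lemma}

\begin{proof}
Put $\gamma=\alpha/(8n)$, and let $\opt_\mu\le(1-\alpha)\delta$.
If one label has probability at least $1/2+\gamma$, return that constant.
Otherwise let $\mu_0,\mu_1$ be the laws of the feature given each label.
The \emph{balanced error} of a classifier is the average of its errors on these two laws.
It differs from $\err_\mu$ by at most $\gamma$.
Some concept $f$ has balanced error at most $\opt_\mu/(1-2\gamma)\le\delta$.

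Define a distribution $\D$ as follows.
Draw a formula and its solution from the sampler.
Negate a uniformly random set of variables in both, and call the result $(p,\x^*)$.
Then draw $z_j\sim\mu_{x_j^*}$ independently for each $j$.
We can sample from $\D$.
Each $x_j^*$ is a uniform bit, so $f$ shows that $\D$ is $\delta$-accurate.

For $0\le j\le n$, let $v_j$ be the expected objective value of $\A$ in the following experiment.
The training set is drawn from $\D$.
The test pair $(p,\x^*)$ is drawn as above, with features $z_i\sim\mu_{x_i^*}$ for $i\le j$ and $z_i\sim\mu_0$ for $i>j$.
By assumption, $v_n\ge\lambda+2\alpha$.

In experiment $0$, fix the training set, the coins of $\A$, the test features, and the set of negated test variables.
These are jointly independent of the test formula produced by the sampler.
What remains is a circuit of size at most $T^+$ applied to that formula.
Hence $v_0\le\lambda+\alpha$, and $v_n-v_0\ge\alpha$.

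Now choose $j\in[n]$ uniformly and sample all of experiment $j$ except the test feature $z_j$.
Also choose $u\in[0,1]$ uniformly.
Define $h(z)=1$ if $x_j^*=1$ and the output of $\A$ with $z_j=z$ has value greater than $u$, and $h(z)=0$ otherwise.
The values of $p$ have a common denominator of $\poly(b)$ bits, so $h$ has a circuit of size $\poly(T)$.

Experiments $j$ and $j-1$ differ only when $x_j^*=1$, and then only in the law of $z_j$.
Therefore
\[
  \E\Bigl[\Pr_{\mu_1}[h=1]-\Pr_{\mu_0}[h=1]\Bigr]=\frac1n\sum_{j=1}^n(v_j-v_{j-1})\ge8\gamma.
\]
The quantity in brackets is at most one, so it is at least $4\gamma$ with probability at least $4\gamma$.
In that case $h$ has balanced error at most $1/2-2\gamma$, and $\err_\mu(h)\le1/2-\gamma$.
Draw $O(1/\gamma)$ such classifiers and return the best.
\end{proof}

\subsection{Boosting}

One procedure covers all three learning models.

\begin{lemma}[Boosting]\label{lem:boost}
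Let $0\le\theta<1/2$.
A $(\theta,\gamma)$-weak learner of output size $S$ yields a learner that runs in time $\poly(k,S,1/\gamma,1/\epsilon)$ and whose expected error is at most
\[
  \epsilon\ \text{ if }\opt_\mu=0,\qquad
  \frac2\theta\opt_\mu+\epsilon\ \text{ if }\theta>0,\qquad
  \opt_\mu+(1-2\theta)+\epsilon\ \text{ in all cases}.
\]
\end{lemma}

\begin{proof}
Use labels $y\in\{-1,1\}$.
Draw a sample, let $\widehat\E$ denote its average, and let $f\in\C_k$ have the least sample error $e$.
Then $\E e\le\opt_\mu$.
Choose $\eta\in[\gamma\epsilon,2\gamma\epsilon]$ with $1/\eta$ an integer.

We maintain $G:\{0,1\}^k\to[-1,1]$, initially zero, and the residual $w=y-G(z)=y|w|$.
If $\widehat\E|w|\le\epsilon$, stop.
Otherwise run the weak learner repeatedly on the distribution $\mu'$ that weights the sample in proportion to $|w|$.
Among its outputs and $-\sgn G$, look for a classifier $g$ with $\widehat\E[wg]\ge\eta$.
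If there is none, stop.
If there is one, replace $G$ by $G+\eta g$ clipped to $[-1,1]$, and continue.
Each update lowers $\widehat\E w^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ updates.
Return $\sgn G$, and let $e'$ be its sample error.

Since $|w|\ge1$ on each mistake, $e'\le\widehat\E|w|$.
The first stopping rule thus gives $e'\le\epsilon$.
Suppose that the second rule applies.
A classifier with error at most $1/2-\gamma$ under $\mu'$ would have $\widehat\E[wg]\ge2\gamma\epsilon\ge\eta$.
So, outside an event whose total probability is at most $\epsilon$ after enough repetitions,
\[
  \theta<\err_{\mu'}(f)\le\frac{2e}{\widehat\E|w|}.
\]
This is impossible if $e=0$, and it gives $e'\le2e/\theta$ if $\theta>0$.
Since $-\sgn G$ was rejected, we also have $\widehat\E|G|\le1-2e'+\eta$.
Hence
\[
  2(e'-e)-\eta\le(1-2e)-\widehat\E|G|\le\widehat\E[wf]
  =\widehat\E|w|\,\bigl(1-2\err_{\mu'}(f)\bigr)\le2(1-2\theta),
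\]
so $e'\le e+(1-2\theta)+\epsilon$.

The output has a circuit of size $\poly(S,1/\eta)$, independently of the sample size.
A union bound over such circuits shows that a polynomial sample makes the true error at most $e'+\epsilon$, except with probability $\epsilon$.
Take expectations and rescale $\epsilon$.
\end{proof}

\subsection{The Characterization}

\begin{theorem}[Characterization]\label{thm:main}
Let $\C$ be polynomially evaluable.
Within each of the following groups, the statements are equivalent.
\begin{enumerate}[label=(\roman*)]
  \item \begin{enumerate}[label=(\alph*),nosep]
    \item $\C$ is PAC learnable.
    \item For every fixed $d$, an efficient learner has loss at most $\alpha$ on all realizable distributions of degree-$d$ instances.
    \item $\C$ is $0$-exploitable.
  \end{enumerate}
  \item \begin{enumerate}[label=(\alph*),nosep]
    \item $\C$ is constant-factor learnable.
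    \item For every fixed $d$, an efficient learner has loss at most $K_d\Lambda+\alpha$ on all distributions of degree-$d$ instances, for a constant $K_d\ge1$.
    \item $\C$ is $\delta$-exploitable for some $\delta>0$.
  \end{enumerate}
  \item \begin{enumerate}[label=(\alph*),nosep]
    \item $\C$ is agnostically learnable to every fixed accuracy.
    \item $\C$ is $\delta$-exploitable for every $\delta<1/2$.
  \end{enumerate}
\end{enumerate}
This holds unconditionally when all algorithms are nonuniform.
It holds for uniform algorithms if there are one-way functions secure against polynomial-size circuits.
\end{theorem}

\begin{proof}
\emph{From learnability to exploitability.}
In groups (i) and (ii), Lemma~\ref{lem:suff} shows that (a) implies (b).
In group (i), (b) with $\alpha=1/16$ gives (c).
For group (ii), a clause expands into at most four monomials containing a given variable, so a regular formula has $F_j\le L_j\le12/n$.
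A $\delta$-accurate distribution therefore has $\Lambda\le24\delta$.
With $\delta=1/(768K_3)$ and $\alpha=1/32$, the loss is at most $1/16$, which gives (c).

In group (iii), put $\rho=1-2\delta$.
Apply the agnostic learner with $\epsilon=\rho/4$ to the examples $(z_j,x_j^*)$, with $j$ uniform.
Its prediction on the test instance has expected correlation at least $\rho/2$ with the solution.
The correlation is thus at least $\rho/4$ with probability at least $\rho/4$.
Theorem~\ref{thm:weak} gains a constant over $7/8$ on this event and never falls below $7/8$.
All reductions so far are uniform.

\emph{From exploitability to learnability.}
Suppose that $\C$ is $\delta$-exploitable with constant $c$.
Put $\lambda=7/8+c/2$, and fix any constant $0<\alpha\le c/4$.
We claim that $\C_k$ has a $((1-\alpha)\delta,1/\poly(k))$-weak learner of output size $\poly(k)$.
The three bounds of Lemma~\ref{lem:boost} then give (a) in the three groups.
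For group (iii), take $\delta$ close to $1/2$ and $\alpha$ small.

\emph{The claim, for nonuniform algorithms.}
Consider the NP language of triples consisting of a labeled sample, an integer $e$, and a string, such that some concept whose description extends the string makes at most $e$ errors on the sample.
Queries to this language implement ERM over $\C_k$.
Since $\log|\C_k|\le\poly(k)$, ERM on $\poly(k)$ draws from $\mu$ is a $(\delta,(1-2\delta)/4)$-weak learner.
Pad its queries to a common length polynomial in $k$.
Let $n,b$ be the sizes that Lemma~\ref{lem:hastad} gives at this length with constant $c/2$.

Let $\Pi$ be the set of all regular satisfiable formulas with these sizes, and let $T=\poly(k)$ be the size of the end-to-end learner on them.
Apply Lemma~\ref{lem:list} with circuit size $T^+$.
In case (a), the resulting circuit answers the queries, since a query is positive exactly when the circuit finds a $\lambda$-good assignment for its formula.
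With this circuit as advice, ERM proves the claim.
In case (b), take as advice the hard list and an optimal assignment for each member.
A uniformly random entry is a sampler as in Lemma~\ref{lem:extract}, which proves the claim.

\emph{The claim, for uniform algorithms.}
One-way functions give a pseudorandom generator from $k$ to $2k$ bits~\citep{HILL99}.
Apply Lemma~\ref{lem:hastad}, with constant $c/2$, to its range.
Our sampler draws a seed and outputs the formula of the generated string, together with the satisfying assignment obtained from the seed.
The formula of a uniform string has a $\lambda$-good assignment with probability at most $2^{-k}$.
So a polynomial-size circuit that finds such assignments for the sampler with probability above $\alpha$ would break the generator.
Lemma~\ref{lem:extract} therefore applies for all large $k$.
Exhaustive search handles the finitely many other $k$.
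\end{proof}

\section{Applications}\label{sec:apps}

Hard lists also give lower bounds that depend only on the VC dimension.
The quantitative ones use the following nonuniform form of Gap-ETH~\citep{Dinur16,MR17}.
\begin{quote}
There is $c_0>0$ such that, for all large $\nu$, no circuit of size $2^{c_0\nu}$ finds a $(1-c_0)$-good assignment for every satisfiable unweighted 3-CNF formula with $\nu$ variables and at most $\nu/c_0$ clauses.
\end{quote}
We assume $b\ge n^2$, so that the learner accepts such formulas.

\subsection{Competing with the Best Induced Algorithm}

Call a distribution of solved MAX-4-SAT instances \emph{solvable by $\C$} if one concept predicts a satisfying assignment on every instance in its support.
This assignment may differ from the supplied solution.
Given an optimal prediction, \LEAP{} returns an optimum~\citep{He26}, so \eqref{eq:erm} demands value $1-\alpha$ on these distributions.
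A random assignment has value $15/16$.

\begin{theorem}\label{thm:erm}
Consider learners that must work on all distributions solvable by $\C$ in which the supplied solution is the lexicographically first optimum.
\begin{enumerate}[label=(\roman*),nosep]
  \item If $V(k)\ge k^{\Omega(1)}$ and an efficient learner has value at least $15/16+c$ for a constant $c>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
  \item Under nonuniform Gap-ETH, value $1-c_0/4$ requires size $2^{\Omega(\min\{V,n\})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu<V$ and $2\nu+1\le n$.
Let $\Pi$ be a set of satisfiable 3-CNF formulas on $\nu$ variables, short enough that the formulas built below fit in $b$ bits.
Suppose that a learner of size $T$ has value at least $(1+\lambda)/2+\alpha$.
We show that a circuit of size $\poly(T,1/\alpha)$ finds $\lambda$-good assignments on all of $\Pi$.
By Lemma~\ref{lem:list}, we may assume that we have a hard list for size $T^+$.

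For $\phi,\chi\in\Pi$, form a 4-CNF formula on the variables $(s,\x,\y)$, padded with unused variables.
It has the clauses of $\phi(\x)$ with $\neg s$ added and the clauses of $\chi(\y)$ with $s$ added, all at half their weight.
Its value is $(1+\phi(\x))/2$ if $s=1$, and $(1+\chi(\y))/2$ if $s=0$.
Take points $\zeta_0,\dots,\zeta_\nu$ shattered by $\C_k$.
Give $x_j$ the feature $\zeta_j$ and all other variables the feature $\zeta_0$.

Fix $\phi$, and let $\D_\phi$ draw $\chi$ uniformly from the list.
Some concept predicts $s=1$ and a satisfying assignment of $\phi$, so $\D_\phi$ is solvable by $\C$.
The lexicographically first optimum sets $s=0$ and $\x=\mathbf0$, and sets $\y$ to the first satisfying assignment of $\chi$.
A circuit that stores the list with these assignments can therefore sample $\D_\phi$ without solving $\phi$.

Run the learner on $\D_\phi$.
Its value exceeds $(1+\lambda)/2$ only if $\x$ is good for $\phi$ or $\y$ is good for $\chi$, and then by at most $1/2$.
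So at least one of these events occurs with probability at least $2\alpha$.
After fixing $\phi$, the training set, and the coins, $\y$ is computed from $\chi$ by a circuit of size $T^+$.
The second event thus has probability at most $\alpha$, and the first has probability at least $\alpha$.
This holds for every $\phi\in\Pi$.
By a union bound, some $O(b/\alpha)$ fixed runs succeed on all of $\Pi$, which gives the circuit.

For (i), take $\lambda=7/8+c$, $\alpha=c/2$, and $k=\poly(\nu)$, and use Lemma~\ref{lem:hastad}.
For (ii), take $\lambda=1-c_0$, $\alpha=c_0/4$, and $\nu$ as large as allowed.
\end{proof}

The theorem also explains why Theorem~\ref{thm:main} measures error against the supplied solution.
Closeness to some other optimum is not enough.

\subsection{Solved Instances versus Computation}

A \emph{consistency algorithm} finds a concept that agrees with a labeled sample whenever one exists.
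Given one, the learner of \citet{Hanneke16} makes polynomially many calls to it.
From $s$ realizable examples it has error $O((V+\log(1/\xi))/s)$ with probability $1-\xi$, for every $\xi\in(0,1)$.
Its expected error is therefore $O(V/s)$.

\begin{theorem}[Learning curve]\label{thm:curve}
Let $m\ge0$.
\begin{enumerate}[label=(\roman*)]
  \item Suppose that $\C$ has a polynomial-time consistency algorithm.
  Let $B\ge1$, and let $t\ge\log_2(m+2)$ be an integer.
  A learner with $m$ solved instances and time $2^{6t}\poly(n,k,b,m,t)$ has loss $O(BV/((m+1)t))$ on every realizable distribution whose objectives satisfy $\sum_jL_j\le B$.
  \item Under nonuniform Gap-ETH, there are constants $c,T_0>0$ with the following property.
  If $T_0\le T\le2^{c\min\{V,n\}}$, then every learner of size $T$ with $m$ solved instances has loss at least
  \[
    c\min\Bigl\{1,\frac{V}{(m+1)\log T}\Bigr\}
  \]
  on some realizable distribution of satisfiable 3-CNF formulas.
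  This holds even if its input includes further unsolved instances.
\end{enumerate}
\end{theorem}

For MAX-3-SAT we may take $B=5$.
With $t=\Theta(\log T)$, the two bounds match once $T$ exceeds a fixed polynomial in the input length.

\begin{proof}
(i) Pool the $m$ training instances with the test instance.
On each of them, fix a distribution on variables that depends only on the objective and gives $j$ probability at least $L_j/B$.
Draw $s=(m+1)t$ independent examples, each by choosing a uniform instance from the pool and then a variable.

The labels are known except on the examples from the test instance.
Their number is binomial with mean $t$, so it exceeds $6t$ with probability at most $2^{-6t}\le1/s$.
In that event output any assignment.
Otherwise try all labelings of these examples.
For each, run Hanneke's learner within its time bound and apply $\Repair$ to its prediction on the test instance.
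Return the best assignment found.

For the analysis, let $h$ be the classifier obtained from the true labels, whether or not the enumeration takes place.
Given the pool, its expected error on the mixture is $O(V/s)$.
This error is the average of its errors on the $m+1$ instances.
The instances are independent and identically distributed, and the definition of $h$ treats them symmetrically.
So the expected error of $h$ on the test instance is also $O(V/s)$.
By Lemma~\ref{lem:base} and $F_j\le L_j$, the loss of $\Repair(h(\pi))$ is at most $2B$ times this error.
Except with probability $1/s$, the output is at least as good.

(ii) Put $\nu=\lceil K\log_2T\rceil$ for a large constant $K$.
Apply Lemma~\ref{lem:list} to the formulas in the hypothesis, with size $T^+$, $\lambda=1-c_0$, and $\alpha=1/2$.
For large $K$ and $T_0$, case (a) contradicts the hypothesis, so there is a hard list.
For small $c$, we have $\nu\le n$ and $4\nu\le V$.

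From a shattered set take disjoint blocks $0,1,\dots,N$ of $\nu$ points each, where $N=\lfloor V/\nu\rfloor-1\ge V/(2\nu)$.
Draw $\phi_0,\dots,\phi_N$ independently from the list, each with a satisfying assignment.
Instance $i$ has formula $\phi_i$ and uses block $i$ as the features of its variables.
Its $n-\nu$ unused variables copy the feature and label of the first variable.
Give each instance $i\ge1$ probability $q=\min\{1/N,1/(2m+2)\}$, and give the rest to instance $0$.
By shattering, this distribution is realizable.

With probability at least $Nq(1-mq)\ge Nq/2$, the test index is some $i\ge1$ that does not occur among the solved instances.
On this event, fix all sampled indices, the coins, and all formulas other than $\phi_i$.
Every input of the learner is now a constant or a part of the unsolved instance $i$.
The output is thus computed from $\phi_i$ by a circuit of size $T^+$, and $\phi_i$ is still uniform on the list.
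With probability at least $1/2$ the loss exceeds $c_0$.
Averaged over the formulas, the loss is at least $c_0Nq/4$.
Some fixed choice of formulas attains this bound, which has the claimed order.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

In the distribution-free setting, the two guarantees of \citet{He26} have very different computational costs.
Competing with the best induced algorithm is hard for every class of polynomially large VC dimension, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
The footprint guarantee is attainable up to a constant factor exactly when the class is constant-factor learnable, and weighted coordinatewise training then attains it.
Access to the objective saves a factor of order $\log T$ in solved instances in the realizable case, but it makes no new class usable.

Two questions remain.
We do not know whether the uniform version of Theorem~\ref{thm:main} holds without one-way functions.
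Our lower bounds also choose the features freely, so they leave open what is possible for a fixed feature map or a restricted distribution of instances.

\end{document}
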